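\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Lm}{\mathsf{L}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\begin{document}
\title{Clipped Precoding for Peak-Constrained Dirty Paper Channels:
A Short Proof of the Zhang--Chaaban Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A peak-constrained dirty paper channel (DPC) models an optical wireless link whose interference is known at the transmitter. Zhang and Chaaban gave a closed-form lower bound on its capacity, indexed by an alphabet size $\K$, using a quantizer, a scaling factor, and two shared dithers. This paper gives a shorter proof that uses none of these. The transmitter subtracts the state modulo a number larger than the peak amplitude and clips the result. One integral, one entropy inequality, and one polynomial identity then give a bound that is at least as large, for Gaussian noise and any i.i.d.\ state known causally at the transmitter. The original statement contains a misprinted constant. We prove the corrected statement for every $\K\ge2$ and the stronger, printed inequality for every $\K\ge4$. The printed inequality is undefined for $\K=2$ and false for $\K=3$.
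\end{abstract}

\section{Introduction}\label{sec:intro}
An optical wireless transmitter that serves several users knows the interference it causes to each of them, and its emitter limits the peak of the signal. Each link is then a dirty paper channel (DPC) with a peak constraint. Under an average power constraint, Costa showed that known Gaussian interference costs no rate \cite{Costa}. Erez, Shamai, and Zamir treated arbitrary interference \cite{ESZ} by combining Tomlinson--Harashima (TH) precoding \cite{Tomlinson,HM} with scaling and dithering. Causally known discrete interference was studied in \cite{FK}.

For the peak-constrained DPC with a discrete state, Zhang and Chaaban \cite{ZC} obtained three achievable rates: a benchmark $\R_0$ from Costa's coding, a closed-form improvement $\R_1$ from their Scheme~1, and a rate $\R_2$ from their Scheme~2. The last is a mutual information, which is achievable directly from its definition. We therefore take the bound $\C\ge\R_1$ on the capacity \cite[Theorem 3]{ZC} as the main theorem. Its proof, the only one we know of, quantizes the scaled state, adds a continuous and a discrete dither, and establishes the independence relations that produce a modulo-additive channel. It then applies the Modulo-Reduce-Entropy Lemma and optimizes the scaling factor.

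In this paper, we replace the quantizer by a clipper. The idea is that the modulo interval need not fit inside the input range. If it is longer, the overhang can be cut off and counted as noise, whose power is cubic in the length of the overhang. We also bound the equivocation of the codeword symbol instead of the entropy of the output. No additive channel has to be constructed, so the dithers are unnecessary. The resulting argument proves $\C\ge\R_0$ and $\C\ge\R_1$ together, whereas \cite{ZC} proves them separately by different methods. It also settles the version of $\R_1$ that is printed in \cite{ZC}, which differs from the one derived there.

Several ingredients are classical. Coding over a fixed function of a symbol and the state is due to Shannon \cite{Shannon}. Enlarging the modulo interval is the inflated lattice idea of \cite{ESZ}. Bounding a modulo rate through a mean square error is standard \cite{ESZ,Forney}. The closest general framework is that of Erez and Zamir \cite{EZ}, who extend the modulo transformation to arbitrary channels and remark that nonlinear preprocessing can be allowed. Our contribution is the use of clipping for this problem and the identity that turns its rate into the bound of \cite{ZC}.

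Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:bench} states the rates of \cite{ZC}. Sec.~\ref{sec:new} presents the scheme and the theorems. Sec.~\ref{sec:num} compares the rates, and Sec.~\ref{sec:concl} concludes. The main proof is in Appendix~\ref{app:main}.

\emph{Notations:} We write $\I(\cdot;\cdot)$, $\h(\cdot)$, $\E[\cdot]$, and $\V[\cdot]$ for mutual information, differential entropy, mean, and variance. Logarithms are to base 2. Given $\Lm>0$, the symbol $\equiv$ denotes congruence modulo $\Lm$, and $\langle y\rangle$ is the unique point of $[-\Lm/2,\Lm/2)$ with $\langle y\rangle\equiv y$. Note that $|\langle y\rangle|\le|y|$. The usual remainder in $[0,a)$ is written $y\bmod a$.

\section{The Peak-Constrained Dirty Paper Channel}\label{sec:model}
\begin{definition}\label{def:dpc}
For $\A,\sigma>0$, the peak-constrained DPC is
\begin{equation}\label{eq:dpc}
Y=X+S+Z,\qquad X\in[0,\A],
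\end{equation}
where the real state $S$ and the noise $Z\sim\mathcal N(0,\sigma^2)$ are i.i.d.\ over time and independent of each other and of the message. The transmitter knows the state sequence. The capacity is denoted by $\C$.
\end{definition}
In \cite{ZC}, $S$ takes values in a finite evenly spaced grid. Our main theorem allows any distribution of $S$.

The only coding theorem we use is the ordinary one: on a memoryless channel with real input $T$ and real output $Y$, every rate below $\I(T;Y)$ is achievable, for any input distribution \cite[Ch.~7]{Gallager}. A fixed map $x(t,s)\in[0,\A]$ turns \eqref{eq:dpc} into such a channel from $T$ to $Y$. Hence
\begin{equation}\label{eq:shannon}
\C\ge\I(T;Y)
\end{equation}
whenever $X=x(T,S)$ and $T$ is independent of $(S,Z)$. The encoder needs only the current state.

For comparison, revealing the state to the receiver and applying the state-free bounds of \cite{LMW,McKellips} gives \cite[Theorem 1]{ZC}
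\begin{equation}\label{eq:ub}
\C\le\overline{\C}\triangleq\min\Bigl\{\tfrac12\log\Bigl(1+\tfrac{\A^2}{4\sigma^2}\Bigr),\ \log\Bigl(1+\tfrac{\A}{\sqrt{2\pi e}\,\sigma}\Bigr)\Bigr\}.
\end{equation}
This plays no role in the achievability proofs.

\section{Benchmark Achievable Rates}\label{sec:bench}
For $u\in[0,1]$ and $\beta\ge0$, define
\begin{equation}\label{eq:R}
\R(u,\beta)\triangleq\frac12\log\frac{\A^2(1+2u)+12\sigma^2}{2\pi e\bigl(\beta\A^2u^2/12+\sigma^2\bigr)},
\end{equation}
which is nonincreasing in $\beta$. The rate of \cite[Theorem 2]{ZC} is $\R_0=\R(0,\beta)$, which does not depend on $\beta$. For an integer $\K\ge2$, let
\begin{align}
\R_1&\triangleq\R\Bigl(\frac1{\K-1},\,1-\frac1{\K^2}\Bigr),\label{eq:R1}\\
\R_1^{\rm pr}&\triangleq\R\Bigl(\frac1{\K-1},\,1-\frac1{(\K-2)^2}\Bigr)\quad(\K\ge3).\label{eq:R1pr}
\end{align}
The expression printed in \cite[Theorem 3]{ZC} is $\R_1^{\rm pr}$, while the calculation in its proof gives $\R_1$ (see Appendix~\ref{app:old}). The plot in \cite[Fig.~2]{ZC} also agrees with $\R_1$. For example, the plotted values $-0.1374$ at $\A=\sigma$ and $1.4178$ at $\A=10\sigma$ are \eqref{eq:R1} with $\K=2$ and $\K=11$.

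\begin{remark}\label{rem:misprint}
The printed expression is undefined for $\K=2$. For $\K=3$ it is not a lower bound on $\C$: at $\A=20\sigma$,
\[
\R_1^{\rm pr}=\tfrac12\log\tfrac{812}{2\pi e}>2.78,\qquad\overline{\C}<2.55 .
\]
For $\K\ge4$ we have $\R_1^{\rm pr}>\R_1$, so the printed claim is stronger than the one derived in \cite{ZC}. We prove it below.
\end{remark}

\section{Proposed Precoding Scheme}\label{sec:new}
\subsection{Clipped Precoding}
Subtracting $\A/2$ from the input and the output, we may write the peak constraint as $|X|\le\A/2$. Fix $\Lm\ge\A$.
\begin{enumerate}
\item \emph{Transmitter:} The codeword symbol $T$ is uniform on $[-\Lm/2,\Lm/2)$. Compute $V=\langle T-S\rangle$, and send the point of $[-\A/2,\A/2]$ nearest to it:
\begin{equation}\label{eq:clip}
X=\max\bigl\{-\A/2,\ \min\{V,\A/2\}\bigr\}.
\end{equation}
\item \emph{Receiver:} Decode the codeword from the outputs $Y$.
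\end{enumerate}
The peak constraint holds by construction, and the two ends share no dither.

\begin{thm}\label{thm:main}
For the DPC in Definition~\ref{def:dpc} and every $u\in[0,1]$,
\begin{equation}\label{eq:main}
\C\ge\R\bigl(u,\,u-u^2/4\bigr),
\end{equation}
achieved by clipped precoding with causal state knowledge. In particular, $\C\ge\R_0$, $\C\ge\R_1$ for every $\K\ge2$, and $\C\ge\R_1^{\rm pr}$ for every $\K\ge4$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{The Schemes of Zhang and Chaaban}
Theorem~\ref{thm:main} proves the closed-form capacity bounds of \cite{ZC} without reference to their schemes. Since \cite{ZC} also attributes rates to two particular schemes, we verify those attributions for completeness.

\emph{Scheme 1.} Let $\Delta=\A/(\K-1)$ and $\Lm=\K\Delta$. Take $T$ and $W'$ uniform on $\{0,\Delta,\dots,\A\}$ and $W$ uniform on $[0,\Lm)$, all independent of each other and of $(S,Z)$. Both ends know $W$ and $W'$. With a scaling factor $\alpha$ and $W_0=(\alpha S+W)\bmod\Delta$, the two ends form
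\begin{align*}
X&=[T-(\alpha S+W-W_0)-W']\bmod\Lm,\\
Y'&=[\alpha Y+W+W']\bmod\Lm.
\end{align*}

\emph{Scheme 2.} Suppose that $S$ takes finitely many values, all multiples of $\delta>0$, and let $\K'=\lfloor\A/\delta\rfloor+1$. Take $T$ uniform on $\{0,\delta,\dots,(\K'-1)\delta\}$, send $X=[T+(\K'-1)S]\bmod\K'\delta$, and put $U=X+S$.

\begin{thm}[{\cite{ZC}, with the constant corrected}]\label{thm:old}
For every $\K\ge2$, Scheme~1 with a suitable $\alpha$ achieves $\R_1$. For a state as in Scheme~2, that scheme achieves $\R_2\triangleq\h(U+Z)-\h(U+Z|T)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:old}.
\end{proof}

\begin{remark}
The variance calculation for Scheme~1 in Appendix~\ref{app:old} is that of \cite{ZC}, and Theorem~\ref{thm:main} does not depend on it. We do not claim that Scheme~1 achieves the misprinted value $\R_1^{\rm pr}$. For $\K\ge4$, that value is achieved by clipped precoding.
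\end{remark}

\section{Numerical Results}\label{sec:num}
The proof of Theorem~\ref{thm:main} shows that clipped precoding achieves
\begin{equation}\label{eq:Rc}
\R_{\rm c}\triangleq\max_{\Lm\ge\A}\ \frac12\log\frac{\Lm^2}{2\pi e\bigl(\sigma^2+(\Lm-\A)^3/(12\Lm)\bigr)}.
\end{equation}
Table~\ref{tab} compares $\R_{\rm c}$ with the values in \cite[Fig.~2]{ZC}, where ${\rm SNR}=10\log_{10}(\A/\sigma)$ and $\R_1$ is maximized over $\K$. The shorter argument gives a larger rate than $\R_1$ at each of these points. It does not supersede Scheme~2, which exploits the grid of the state and has larger plotted rates at 5, 10, and 15~dB.

\begin{table}[!h]
\centering
\caption{Rates in bits per transmission}\label{tab}
\begin{tabular}{c|cccc}
SNR (dB)&$\R_0$&$\R_1$&$\R_{\rm c}$&$\overline{\C}$\\\hline
5&0.183&0.330&0.394&0.820\\
10&1.357&1.418&1.540&1.774\\
15&2.944&2.953&3.021&3.113\\
20&4.598&4.598&4.624&4.655
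\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
TH precoding on an enlarged interval, followed by clipping, gives a short proof of the closed-form lower bounds of \cite{ZC} for any i.i.d.\ state. It covers the corrected bound for all $\K\ge2$ and the printed bound for all $\K\ge4$, which is the whole range in which the printed bound is valid. The exact capacity is not determined here.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: The error.} For each value of $S$, the variable $V=\langle T-S\rangle$ is uniform on $[-\Lm/2,\Lm/2)$. Since $T-S\equiv V$,
\[
T-Y\equiv N\triangleq V-X-Z .
\]
The clipping error $V-X$ is independent of $Z$ and has magnitude $\max\{|V|-\A/2,0\}$. Therefore
\begin{equation}\label{eq:mse}
\E[N^2]=\sigma^2+\frac2\Lm\int_0^{(\Lm-\A)/2}\!v^2\,dv=\sigma^2+\frac{(\Lm-\A)^3}{12\Lm}.
\end{equation}

\emph{Step 2: The rate.} For fixed $y$, the map $t\mapsto\langle t-y\rangle$ is a one-to-one piecewise translation on the range of $T$. Thus $\h(T|Y)=\h(\langle N\rangle|Y)$. Conditioning reduces entropy, a Gaussian maximizes entropy for a given second moment, and $|\langle N\rangle|\le|N|$. Hence
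\begin{equation}\label{eq:rate}
\I(T;Y)=\log\Lm-\h(\langle N\rangle|Y)\ge\frac12\log\frac{\Lm^2}{2\pi e\,\E[N^2]}.
\end{equation}
By \eqref{eq:shannon}, this is a lower bound on $\C$.

\emph{Step 3: The choice of $\Lm$.} Put $\tau=\A/\Lm$, $\gamma=12\sigma^2/\A^2$, $b=1+u-u^2/2$, and $r=1+2u+\gamma$. By \eqref{eq:mse},
\begin{align*}
\frac{12\,\E[N^2]}{\Lm^2}&=\gamma\tau^2+(1-\tau)^3\\
&\le\gamma\tau^2+(1-\tau)^3+\tau(\tau-1+u)^2\\
&=1-2b\tau+r\tau^2 .
\end{align*}
Since $0<b<r$, we may choose $\tau=b/r$. As $b^2=1+2u-u^3+u^4/4$, the last line becomes
\[
\frac{r-b^2}{r}=\frac{\gamma+u^2(u-u^2/4)}{1+2u+\gamma}.
\]
Substituting into \eqref{eq:rate} gives \eqref{eq:main}.

Taking $u=0$ gives $\R_0$. For $u=1/(\K-1)$ we have $u-u^2/4\le3/4$, while the value of $\beta$ is at least $3/4$ in \eqref{eq:R1} for $\K\ge2$ and in \eqref{eq:R1pr} for $\K\ge4$. Since $\R(u,\beta)$ is nonincreasing in $\beta$, the remaining claims follow.
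\end{proof}

\section{Proof of Theorem \ref{thm:old}}\label{app:old}
\begin{proof}
In Scheme~1, the channel from $T$ to $Y'$ is memoryless, and substitution gives
\[
Y'-T\equiv N'\triangleq W_0+(\alpha-1)X+\alpha Z .
\]
Given $(T,S,Z)$, the variable $W_0$ is uniform on $[0,\Delta)$. Given $(T,S,Z,W)$, the input $X$ is uniform on $\{0,\Delta,\dots,\A\}$. Hence $T,W_0,X,Z$ are independent. Since $T+W_0$ is uniform on $[0,\Lm)$, so is $Y'$.

Inequality \eqref{eq:rate} used only that $T$ is uniform on an interval of length $\Lm$ and that $T-Y\equiv N$. Applying it to $(Y',\,T+\E[N'])$ in place of $(T,Y)$ gives
\[
\I(T;Y')\ge\frac12\log\frac{\Lm^2}{2\pi e\,\V[N']}.
\]
Let $\nu=\V[X]=(\K^2-1)\Delta^2/12$ and $\alpha=\nu/(\nu+\sigma^2)$. Then
\[
\V[N']=\frac{\Delta^2}{12}+\frac{\nu\sigma^2}{\nu+\sigma^2}=\frac{\Lm^2}{12}\cdot\frac{\nu/\K^2+\sigma^2}{\nu+\sigma^2}.
\]
Since $12\nu=\A^2+2\A^2/(\K-1)$ and $\nu/\K^2=(1-\K^{-2})\Delta^2/12$, the bound equals $\R_1$.

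In Scheme~2, $X$ is a multiple of $\delta$ in $[0,\K'\delta)$, so $0\le X\le(\K'-1)\delta\le\A$. As $Y=U+Z$, \eqref{eq:shannon} gives the rate $\I(T;Y)=\R_2$.
\end{proof}

\end{document}
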